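# A Direct Proof of the OWA Error Bound under Sub-Gaussian Tails and Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-paragraph proof of Izbicki and Shelton's error bound for the optimal weighted average (OWA). The assumptions are those of the original proof: the sub-Gaussian tail condition holds in both rounds of optimization, and the true loss grows quadratically with condition number $\kappa$. With $m$ machines, each holding $n$ points of dimension $d$, the error is $O(\sqrt{\kappa d(t+\log 2)/(mn)})$ with probability at least $1-e^{-t}$, for every $t>0$. This is the published bound whenever $t$ is bounded away from zero. A counterexample shows that the published form, which omits $\log 2$, cannot hold uniformly as $t\to0$. Our proof needs no projection and no lemma about the span of the local models.

**Keywords:** distributed estimation · model aggregation · quadratic growth

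## 1 Introduction

When data is spread over many machines, a cheap way to learn from it is to fit one model per machine and merge the results. The quality of the final model then depends on the merge. A plain average reduces variance but keeps the bias of the local models. The optimal weighted average (OWA) of Izbicki and Shelton [1] instead learns the merging weights from a second sample.

The main result of [1, Theorem 4] bounds the estimation error of OWA by $O(\sqrt{\kappa dt/(mn)})$ with probability $1-e^{-t}$. It assumes a sub-Gaussian tail (SGT) condition, which the proof applies to both optimizations, and two quadratic growth conditions whose constants have ratio $\kappa$. The proof is built around a geometric lemma, which says that the optimal parameter is close to its projection onto the span of the local models.

In this paper we remove the geometry. The best point of the span has true loss no larger than that of any local model, and this fact is enough. The original proof is already short, and we keep its use of independence and of quadratic growth. The direct comparison has three benefits: (i) the lemma and the projection disappear; (ii) the constants and the total failure probability are explicit; and (iii) the search set of the second round needs no linear structure.

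Our statement differs from the printed one in one respect: it has $t+\log 2$ in place of $t$. At all confidence levels of at least $1/2$, or of at least any fixed positive number, this changes only the constant. We do not prove the printed form uniformly as the confidence level tends to zero, because we show that it is false there.

Section 2 fixes notation and Section 3 recalls the estimator. Section 4 states the conditions and results. Section 5 compares the argument with earlier work. Appendix A contains the complete proof. Appendix B contains counterexamples, on which the proof does not depend.

## 2 Problem Setting

A parameter $w\in\mathcal W\subseteq\mathbb R^d$ incurs loss $\ell(y,x^\top w)$ on a data point $(x,y)\in\mathbb R^d\times\mathbb R$. The loss may be non-convex and the model may be misspecified. Write
$$L^*(w)=\mathbb E\,\ell(y,x^\top w),\qquad w^*=\arg\min_{w\in\mathcal W}L^*(w).$$

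There are $m$ machines with independent samples $Z_1,\dots,Z_m$, each consisting of $n$ i.i.d. points. Given a regularizer $r$ and a strength $\lambda$, machine $i$ computes
$$\hat w_i=\arg\min_{w\in\mathcal W}\sum_{(x,y)\in Z_i}\ell(y,x^\top w)+\lambda r(w).$$
As in [1], all minimizers are taken to exist. We fix measurable choices when they are not unique.

## 3 The OWA Estimator

The second round searches the set
$$S=\mathcal W\cap\operatorname{span}\{\hat w_1,\dots,\hat w_m\},$$
which is the whole span when $\mathcal W=\mathbb R^d$. It uses a fresh i.i.d. sample $Z^{owa}$ of size $N=m^2n/d$ and returns
$$\hat w^{owa}=\arg\min_{w\in S}\sum_{(x,y)\in Z^{owa}}\ell(y,x^\top w)+\lambda r(w).$$
This is an empirical risk minimization with $m$ parameters, namely the weights of the local models. Its target is
$$u=\arg\min_{w\in S}L^*(w),$$
which is written $\hat Wv^*$ in [1].

## 4 Analysis

We first state the tail condition and the comparison that drives the proof. We then bound the generalization and estimation errors. Finally, we explain why the statements take this form.

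### 4.1 The Tail Condition

**Definition 1** ([1], with the constant named). An empirical risk minimizer with $k$ parameters, trained on $q$ points, satisfies the *SGT condition* with constant $K$ if, for every $s>0$, its distance from its target exceeds $K\sqrt{ks/q}$ with probability at most $e^{-s}$.

The first round has $k/q=d/n$, and the second has $k/q=m/N=d/(mn)$. The condition for the two rounds therefore says that, for all $s>0$,
$$\Pr\Big[\|\hat w_i-w^*\|>K\sqrt{ds/n}\Big]\le e^{-s},\tag{S1}$$
$$\Pr\Big[\|\hat w^{owa}-u\|>K\sqrt{ds/(mn)}\Big]\le e^{-s}.\tag{S2}$$
These are exactly the two uses of the hypothesis in [1, Appendix B]. The first occurs in the proof of the projection lemma, and the second is Equation (26) there.

*Remark 1.* The condition is restrictive at small $s$. It requires probability at least $1-e^{-s}\approx s$ in a ball of radius proportional to $\sqrt s$. An estimator with a bounded density on $\mathbb R^d$ gives that ball probability $O(s^{d/2})$. So for $d\ge3$, a nondegenerate Gaussian does not satisfy (S1) for all $s>0$, contrary to [1, Remark 1]. Our proof uses (S1) only at the level $(t+\log2)/m$.

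### 4.2 The Main Idea: Compare with a Local Model

Every $\hat w_i$ belongs to $S$, and $u$ minimizes $L^*$ over $S$. Hence
$$L^*(u)\le L^*(\hat w_i)\qquad\text{for every } i.\tag{1}$$
A single accurate machine therefore forces $u$ to have small loss. We use no other property of $S$.

### 4.3 The Generalization Error

Our first result corresponds to [1, Theorem 3].

**Theorem 1.** *Assume (S1) and (S2), and suppose that $|L^*(w)-L^*(w')|\le\beta\|w-w'\|$ on $\mathcal W$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$L^*(\hat w^{owa})-L^*(w^*)\le2\beta K\sqrt{\frac{d(t+\log2)}{mn}}.$$

### 4.4 The Estimation Error

To turn (1) into a bound on distance, we use the growth conditions of [1].

**Definition 2.** The true loss satisfies the *lower and upper quadratic growth (QG) conditions*, with constants $0<\alpha_{lo}\le\alpha_{hi}$, if
$$\alpha_{lo}\|w-w^*\|^2\le L^*(w)-L^*(w^*)\le\alpha_{hi}\|w-w^*\|^2\qquad\text{for all }w\in\mathcal W.$$
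We write $\kappa=\alpha_{hi}/\alpha_{lo}$.

The main theorem corresponds to [1, Theorem 4].

**Theorem 2.** *Assume (S1), (S2) and both QG conditions. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat w^{owa}-w^*\|\le(1+\sqrt\kappa)\,K\sqrt{\frac{d(t+\log2)}{mn}}.\tag{2}$$

Since $\kappa\ge1$, for all $t\ge t_0>0$ this gives the published form
$$\Pr\left[\|\hat w^{owa}-w^*\|\le C\sqrt{\frac{\alpha_{hi}}{\alpha_{lo}}\cdot\frac{dt}{mn}}\right]\ge1-e^{-t},\tag{3}$$
with $C=2K\sqrt{1+(\log2)/t_0}$. In particular, $C=3K$ works whenever $1-e^{-t}\ge1/2$.

### 4.5 Stronger Readings Are False

The statement in [1] leaves the constants and the scope of the SGT condition implicit. One could read it as assuming less than (S1) and (S2), or as claiming one constant for all $t>0$. The next result rules out three such readings.

**Proposition 3.** *In each of the following cases, no constant $C$ depending only on $K$ makes (3) valid, even for the squared loss with $\kappa=1$.*

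*(a) We take $t=1$ and assume (S1) but not (S2).*

*(b) We take $t=1$ and assume (S2), but assume (S1) only for $s\ge1$.*

*(c) We assume (S1) and (S2) in full, and require (3) for every $t>0$.*

## 5 Other Analyses

The closest argument is that of Izbicki and Shelton [1], and we know of no other proof of their theorem. They introduce the projection $\pi w^*$ of $w^*$ onto the span. A lemma bounds $\|\pi w^*-w^*\|$ using the nearest local model, and quadratic growth then transfers the bound from $\pi w^*$ to $u$. The use of the tail condition at a level divided by $m$, the decomposition at $u$, and the transfer by quadratic growth are all theirs. Our change is to transfer the bound from the local model to $u$ in one step.

This change also removes a restriction. For a general $\mathcal W$, the projection onto the span can lie outside $\mathcal W$, where upper QG is not assumed. Inequality (1) involves only points of $\mathcal W$. Theorems 1 and 2 remain true for any search set in $\mathcal W$ that contains the local models, provided (S2) holds for that set.

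The comparison (1) is itself standard. It underlies the relation between linear aggregation and model selection; see Tsybakov [6]. It is also the basis of confidence boosting, where one runs a learner on independent samples and selects among the outputs using fresh data. See Schapire [4], and Mehta [3] for a version with fast rates. Our proof follows this pattern, with (S2) controlling the second stage.

Lu et al. [2] extend OWA with centroid augmentation and an additional communication round. They quote the rate from [1], and report that the accuracy of OWA deteriorates when a dataset is split into many parts. Tepavčević et al. [5] also study one-shot merging with a sample held by the server. Their losses are convex and their weights are deterministic, so their results concern a different estimator.

## 6 Conclusion

Under the SGT condition in both rounds and quadratic growth, the OWA bound follows by comparing the target of the second round with one accurate local model. The argument gives the published rate, with explicit constants, at all confidence levels bounded away from zero. It also shows that the gain in $m$ comes from the small-$s$ part of the SGT condition.

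## Appendix A: Proofs

### Proof of Theorem 2

Put $s=t+\log2$ and $\varepsilon=K\sqrt{ds/(mn)}$. By (S1) at level $s/m$ and independence, all $m$ local models are farther than $\varepsilon$ from $w^*$ with probability at most $(e^{-s/m})^m=e^{-s}$. Together with (S2), this shows that with probability at least $1-2e^{-s}=1-e^{-t}$,
$$\|\hat w_i-w^*\|\le\varepsilon\ \text{ for some } i,\qquad\text{and}\qquad\|\hat w^{owa}-u\|\le\varepsilon.\tag{4}$$
On this event, lower QG, (1) and upper QG give
$$\alpha_{lo}\|u-w^*\|^2\le L^*(u)-L^*(w^*)\le L^*(\hat w_i)-L^*(w^*)\le\alpha_{hi}\varepsilon^2.$$
Hence $\|\hat w^{owa}-w^*\|\le\|\hat w^{owa}-u\|+\|u-w^*\|\le(1+\sqrt\kappa)\varepsilon$. ∎

### Proof of Theorem 1

The probability bound for (4) used only (S1) and (S2). On that event, the Lipschitz condition and (1) give
$$L^*(\hat w^{owa})\le L^*(u)+\beta\varepsilon\le L^*(\hat w_i)+\beta\varepsilon\le L^*(w^*)+2\beta\varepsilon.\qquad∎$$

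## Appendix B: Counterexamples

Throughout, $\ell(y,z)=(y-z)^2$, the $e_j$ are the standard basis vectors, and $g$ is a standard normal variable.

### Proof of Proposition 3(a)

Take $\mathcal W=\mathbb Re_1\subset\mathbb R^d$, $x=e_1$, $y=1+\sqrt d\,g$ and $\lambda=0$. Then $w^*=e_1$ and $\kappa=1$. Each $\hat w_i$ is a sample mean, with error distributed as $\sqrt{d/n}\,|g|$. Since $\Pr[|g|>\sqrt{2s}]\le e^{-s}$, (S1) holds with $K=\sqrt2$.

Almost surely $S=\mathcal W$, so the error of OWA is distributed as
$$\sqrt{d/N}\,|g|=\sqrt{d/m}\,\sqrt{d/(mn)}\,|g|.$$
For any fixed $C$, this violates (3) at $t=1$ once $d/m$ is large. ∎

### Proof of Proposition 3(b)

Take $\mathcal W=\mathbb R^d$, $x$ uniform on $\{\pm1\}^d$, $w^*=\sqrt{d/n}\,e_1$ and $y=x^\top w^*$. Then $L^*(w)=\|w-w^*\|^2$. Let $r(w)=\|w\|$. There are finitely many possible local samples, so we can choose $\lambda$ larger than the norm of the gradient at $0$ of every local empirical loss.

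By convexity, every $\hat w_i$ is $0$. Thus $S=\{0\}$ and $\hat w^{owa}=u=0$. With $K=1$, (S1) holds for $s\ge1$ and (S2) holds for all $s>0$. The error is always $\sqrt{d/n}$, which violates (3) at $t=1$ when $m>C^2$. ∎

### Proof of Proposition 3(c)

Take $d=3$, $m=2$, $\mathcal W=\mathbb R^3$ and $w^*=(1,1,1)$. Let $n\ge36$ be a multiple of $3$, so that $N=4n/3$ is an integer. Draw $x$ uniformly from $\{e_1,e_2,e_3\}$. Set $y=1$ if $x=e_3$, and $y=1+g$ otherwise, with $g$ independent of $x$. Then
$$L^*(w)-L^*(w^*)=\tfrac13\|w-w^*\|^2,$$
so $\kappa=1$. Use $r(w)=\|w-w^*\|^2$ and $\lambda=n$ in both rounds.

**The SGT condition holds.** Fix any subspace $V$, with orthogonal projection $\pi_V$, and a sample size $q\in[n,2n]$. Let $q_j$ count the points with $x=e_j$, and let $\eta_j$ be the sum of their noises. Thus $\eta_3=0$. With $Q=\operatorname{diag}(q_j+n)$, the regularized empirical loss is, up to an additive constant,
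$$(w-w^*)^\top Q(w-w^*)-2\eta^\top(w-w^*).$$

The target in $V$ is $\pi_Vw^*$. Write the empirical minimizer as $\pi_Vw^*+h$, and put $a=w^*-\pi_Vw^*$. Then $h\in V$, $a\perp V$ and $\|a\|\le\sqrt3$. Stationarity and $\pi_Va=0$ give
$$\pi_VQh=\pi_V\xi,\qquad\text{where }\ \xi_j=\eta_j+(q_j-q_3)a_j.\tag{5}$$
Note that $\xi_3=0$. Taking the inner product of (5) with $h$ yields $\|h\|\le\|\xi\|/n\le2\|\xi\|/q$.

We bound $\Pr[\|\xi\|>\rho\sqrt q]$ in two ranges of $\rho$.

- *Suppose $\rho\ge7$.* Each of $\xi_1,\xi_2$ is a sum of $q$ independent centered variables whose moment generating functions at $z$ are at most $e^{z^2/2}e^{3z^2/2}=e^{2z^2}$. Chernoff's bound shows that the probability is at most $4e^{-\rho^2/16}\le e^{-\rho^2/32}$.

- *Suppose $0<\rho\le7$.* By Chebyshev's inequality, with probability at least $1/3$ all three counts satisfy $|q_j-q/3|\le\sqrt q$. Given such counts, $\xi_1/\sqrt q$ and $\xi_2/\sqrt q$ are independent Gaussians with variances in $[1/6,1]$ and means of absolute value at most $2\sqrt3$. Their joint density on the disc of radius $7$ about the origin is bounded below by a positive absolute constant. The probability is therefore at most $1-c\rho^2\le e^{-c\rho^2}$ for an absolute $c>0$.

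Hence there is an absolute $K$ such that $\Pr[\|h\|>K\sqrt{s/q}]\le e^{-s}$ for all $s>0$. Taking $V=\mathbb R^3$ gives (S1). Taking $V=S$ gives (S2), even conditionally on the first round.

**The limiting error.** Let $n\to\infty$ and put $P=\operatorname{diag}(1,1,0)$. In the first round, $\hat w_i-w^*=Q^{-1}\eta$ and $Q/n\to\frac43I$ in probability. So the vectors $\sqrt n(\hat w_i-w^*)$ converge in law to independent $G_1,G_2\sim\mathcal N(0,\frac3{16}P)$. The vectors $D=G_1-G_2$ and $\bar G=(G_1+G_2)/2$ are independent.

The space $S$ is spanned by $\bar w=(\hat w_1+\hat w_2)/2$ and $\sqrt n(\hat w_1-\hat w_2)$. Their limits $w^*$ and $D$ are almost surely linearly independent. Thus $\pi_S$ converges jointly with these vectors to $\pi_T$, where $T=\operatorname{span}\{w^*,D\}$. Since $\bar w\in S$ and $u=\pi_Sw^*$, we also have
$$u-w^*=(I-\pi_S)(\bar w-w^*).$$

In the second round, $Q/n\to\frac{13}9I$ and $a\to0$ in probability, while $\sqrt n\,h$ and $(q_j-q_3)/\sqrt n$ are bounded in probability. Equation (5) gives
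$$\sqrt n(\hat w^{owa}-u)=\tfrac9{13}\,\pi_S\eta/\sqrt n+o_P(1).$$
Consequently $\sqrt n(\hat w^{owa}-w^*)$ converges in law to
$$H=(I-\pi_T)\bar G+\pi_TG_3,$$
where $G_3\sim\mathcal N(0,\frac{36}{169}P)$ is independent of $(D,\bar G)$.

**The limit is rarely small.** Condition on $D$. Choose an orthonormal basis $\theta,\varphi,\nu$ with $\theta=D/\|D\|$, $\varphi\in T$ and $\nu\perp T$. The coordinates of $H$ are the centered Gaussians
$$\theta^\top G_3,\qquad\varphi^\top G_3,\qquad\nu^\top\bar G.$$
They are independent, because $\varphi^\top P\theta=\varphi^\top\theta=0$.

The first has variance $36/169$. The third has variance at least $1/32$, because $\nu\perp(1,1,1)$ implies $\nu_1^2+\nu_2^2\ge1/3$. The second has positive variance unless $\varphi=\pm e_3$. That would force $D$ to be parallel to $(1,1,0)$, an event of probability zero. Bounding the densities of the first and third coordinates and averaging over $D$, we obtain
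$$\Pr[\|H\|\le\rho]\le O(\rho^2)\,\Pr\big[|\varphi^\top G_3|\le\rho\big]=o(\rho^2)\qquad(\rho\to0).$$

Now suppose that (3) held with one constant $C$ for every $t>0$ and all large $n$. The portmanteau theorem, applied to a closed ball, would give
$$1-e^{-t}\le\Pr\big[\|H\|\le C\sqrt{3t/2}\big]=o(t)\qquad(t\to0),$$
a contradiction. ∎
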